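# WHEN CAN A RESPONSE SERVE AS ITS OWN HISTORY?

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Must a background state be recorded before stimulation if it is visible in the response afterward? We answer this question for validating that a randomized effect exceeds a positive threshold, when stimulation is known not to decrease the response. The adjustment may then be any nondecreasing function of the response being adjusted. Such self-adjustment attains the exact information frontier, for arbitrary histories and response distributions. If hidden states occupy separated response ranges, recording them adds no information at any threshold. We identify the variance that governs small margins, which can lie strictly below the usual efficiency bound. For small additive effects and smooth noise, the optimal precision interpolates between inverse variance and Fisher information, and the Stein kernel of the noise gives the exact margin at which a gain begins. In one binary-state benchmark, oracles for unrestricted bounded responses need about 6,826 trials without history and 498 with it. With a known effect direction, a self-adjusted oracle needs 43 trials and no history. For validating that an effect is below a threshold, the same assumption adds no information.

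## 1 INTRODUCTION

Anonymous (2027) measures the value of a pre-intervention recording by the rate at which randomized trials accumulate evidence about an effect. In that paper's noiseless binary-state model, recording the state changes the rate from quadratic to linear in the effect margin. Yet the state can often be read from the response. With background levels $0.35$ and $0.65$ and effect $0.06$, the four possible responses are

$$0.32,\quad 0.38\qquad\text{and}\qquad 0.62,\quad 0.68.$$

Why should the experimenter pay to record what the outcome already displays?

The obstacle is that the decoded state is measured after treatment. Suppose we subtract whichever background level is nearer to the response. A trial in which stimulation lowers the response from $0.62$ to $0.38$ then scores exactly like one in which it raises the response from $0.32$ to $0.38$. A valid procedure must guard against the first possibility.

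This failure requires suppression. If stimulation can only increase the response, it can only increase the decoded background, and subtracting that background makes the score conservative. We call this *self-adjustment*. Its validity is elementary. Our results concern how much it recovers.

We first show that self-adjustment captures all the information supplied by a known effect direction. Our central result is that it fully replaces the recording of any state whose response ranges are separated. The equality is exact, and it allows heterogeneous effects and arbitrary noise within each range. We then determine what survives when the ranges overlap. At a fixed effect and vanishing margin, only the separated part of the state can be removed. When the effect and threshold are both small relative to the noise, overlapping states can be removed in part, and we compute the optimal gain.

## 2 Related work

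**Adjustment and its information value.** Baseline adjustment reduces the variance of randomized comparisons (Tsiatis et al., 2008; Lin, 2013). Anonymous (2027) derives the corresponding sequential information for bounded responses and finite histories. We take the objective, the binary family, and the benchmarks from that paper. Adjusting for a variable affected by treatment is generally biased (Rosenbaum, 1984), although unaffected post-treatment variables can improve precision (Lin & Crespo, 2024). Here the adjustment variable is the outcome itself, and its bias has a known sign.

**Monotone effects.** Manski (1997) introduced monotone treatment response for identification. Nutz & Wang (2022) and Côté & Wang (2026) study the couplings it permits. Caughey et al. (2023) test hypotheses that bound individual effects, and Arnold et al. (2026) test stochastic dominance sequentially. We assume dominance and test the size of the mean effect. Athey et al. (2023) attain Fisher-information precision under a constant-shift model. Our nulls allow arbitrary nonnegative effects. Variational problems between variance and Fisher information go back to Huber (1964), and one-sided nonparametric inference is developed by Donoho (1988).

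**Optimal evidence.** Duality between log growth and reverse information projection is established in great generality (Grünwald et al., 2024; Larsson et al., 2025; Ram & Ramdas, 2026), as are representations of factors under constraints (Clerico, 2025; Larsson et al., 2026). Betting on the assignment label appears in Duan et al. (2022) and Podkopaev & Ramdas (2023). Proposition 1 makes this theory explicit for our null. The main contributions are Propositions 2–6, for which we know of no earlier counterparts.

## 3 Self-adjustment and the value of history

Trials are independent and identically distributed. Each has a history $H$ in a standard Borel space, real potential responses $U(0),U(1)$, and an independent fair assignment $A$. We observe $(H,A,U)$ with $U=U(A)$, and write $W=2A-1$. The subscript $\varnothing$ indicates that no history is recorded.

A law is *monotone* if $U(0)\le U(1)$ almost surely. Only the observed law matters, so by quantile coupling it suffices that the treated response stochastically dominates the control response given $H$. The effect $T=\mathbb E[U(1)-U(0)]$ is the mean area between the two conditional distribution functions.

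Fix $\delta>0$, and let $\mathcal Q_\delta$ contain all monotone laws with effect at most $\delta$. The history marginal is unrestricted. Until Section 3.5, $P$ is monotone with $\delta<T<\infty$. Put

$$\Delta=T-\delta,\qquad I_H=\inf_{Q\in\mathcal Q_\delta}D(P\|Q),$$

where the divergence is between observed laws. A factor $f\ge0$ is *valid* if $\mathbb E_Qf\le1$ throughout $\mathcal Q_\delta$.

### 3.1 The adjustment may depend on the response

Take $s\ge0$ and a measurable function $u$ with

$$|u|\le1,\qquad u(h,y')-u(h,y)\le s(y'-y)\quad\text{for }y<y'.\tag{1}$$

Thus $u$ rises at a limited rate but may fall abruptly. The *self-adjusted factor* is

$$f_{s,u}=\frac{1+Wu(H,U)}{1+s\delta/2}.\tag{2}$$

It is valid because $\mathbb E_Q[Wu]=\frac12\mathbb E_Q[u(H,U(1))-u(H,U(0))]\le s\delta/2$. For $s>0$, the function $g(h,y)=y-u(h,y)/s$ is nondecreasing in $y$, and

$$f_{s,u}=1+\lambda(\Gamma^g-\delta),\qquad \Gamma^g=2W\{U-g(H,U)\},\qquad \lambda=\frac{s}{2+s\delta}.\tag{3}$$

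This is the familiar adjusted score, except that its predictor sees the response.

**Proposition 1 (Monotone information frontier)** *The infimum defining $I_H$ is attained, and*

$$0<I_H=\sup_{s,u}\mathbb E_P\log f_{s,u}\le\log\frac{2T}{T+\delta}.\tag{4}$$

*If $P$ has responses in $[0,1]$, imposing this bound on the nulls leaves $I_H$ unchanged. For finite histories, every valid factor is pointwise dominated by a self-adjusted factor.*

*Every rejection time $N$ with $\sup_{Q\in\mathcal Q_\delta}Q(N<\infty)\le e^{-\ell}$ satisfies $\mathbb E_PN\ge\ell/I_H$. There are rejection times $\tau_\ell$ with this error guarantee, not depending on $P$, such that $\mathbb E_P\tau_\ell/\ell\to1/I_H$ for every $P$ as $\ell\to\infty$.*

The upper bound in (4) is a validation floor of about $2T\ell/\Delta$ trials at small margins. It depends only on the relative margin $\Delta/T$. Appendix A contains all proofs.

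### 3.2 Separated states need not be recorded

Call a pre-intervention state $S$ *separated given $H$* under $P$ if

$$S=r(H,U(0))=r(H,U(1))\quad\text{almost surely}\tag{5}$$

for a measurable real function $r$ that is nondecreasing in the response. For example, finitely many states whose responses lie in disjoint intervals are separated, after labeling them in increasing order.

**Proposition 2 (The response replaces the recording)** *If $S$ is separated given $H$, then $I_{(H,S)}=I_H$ for every $\delta\in(0,T)$.*

Condition (5) is imposed only on the alternative. Under a null, stimulation may move responses between the intervals, and a recorded $S$ may disagree with $r(H,U)$. The conclusion therefore does not follow from sufficiency, and it fails for unrestricted bounded nulls. The proof shows that the adjustment for each state can be confined to that state's interval without loss. The pieces then join into one nondecreasing function.

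Near the threshold, separated states are all that the response can supply. Let $\mathcal G$ consist of the square-integrable functions of $(H,U)$ that have a version nondecreasing in the response, allowing infinite values on a null set. Define

$$\mathcal G_0=\{g\in\mathcal G:g(H,U(0))=g(H,U(1))\text{ a.s.}\},\qquad V_*=\min_{g\in\mathcal G_0}\operatorname{Var}(\Gamma^g).\tag{6}$$

**Proposition 3 (The variance that remains)** *Fix $P$ with $\mathbb EU^2<\infty$. If $V_*=0$, then $I_H=\log\{2T/(T+\delta)\}$ for every $\delta\in(0,T)$. Otherwise,*

$$I_H\sim\frac{\Delta^2}{2V_*}\qquad\text{as }\delta\uparrow T.\tag{7}$$

Functions of history alone belong to $\mathcal G_0$. Hence $V_*$ is at most the usual efficient variance $V_0$, obtained from $g=\mathbb E[U\mid H]$.

For an explicit description, suppose there is no history and the arm distribution functions $F_0,F_1$ are continuous. The mean increase of $g$ under stimulation is $\int(F_0-F_1)\,dg$. Thus $g\in\mathcal G_0$ exactly when it is constant on each interval component of $\{F_0>F_1\}$. The best adjustment subtracts the pooled mean response within each component. If one component carries all the mass, then $V_*=V_0$.

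### 3.3 The binary family has a closed-form solution without history

With independent fair signs $H,R$, the family of Anonymous (2027) is

$$U(a)=\tfrac12\{1+hH+\sigma R+(2a-1)T\}.\tag{8}$$

**Proposition 4 (Hidden binary state)** *Suppose $0\le\sigma<T$ and $h>T+\sigma$. Then*

$$I_\varnothing=I_H=\max_{t\ge0}\left[\frac12\sum_{\pm}\log\bigl(1+\min\{1,t(T\pm\sigma)\}\bigr)-\log(1+t\delta)\right].\tag{9}$$

*For $T/3\le\delta<T$, this equals*

$$\begin{cases}\dfrac12\log\dfrac{\sigma^2}{\sigma^2-\Delta^2},&\sigma^2\ge\Delta(2T+\sigma),\\[3mm]\dfrac12\log\dfrac{4T(T+\sigma)}{(T+\sigma+\delta)^2},&\text{otherwise}.\end{cases}\tag{10}$$

*The respective maximizers are $t=\Delta/(\sigma^2-\Delta T)$ and $t=1/(T+\sigma)$.*

An optimal factor has $s=2t$. It subtracts the nearer of the two background levels $(1\pm h)/2$, multiplies by $s$, and clips to $[-1,1]$ to obtain $u$.

Fix $h>\delta$ and let $\Delta\downarrow0$ with $\sigma^2/\Delta\to c<\infty$. Expanding (10) gives

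$$\frac{I_\varnothing}{\Delta}\longrightarrow\begin{cases}L^{-1}-c/(2L^2),&c\le L,\\(2c)^{-1},&c\ge L,\end{cases}\qquad L=2\delta.$$

Anonymous (2027) obtains this expression with history recorded and $L=1+\delta+h$. A known effect direction removes the need for the recording and replaces that constant by $2\delta$.

The separation condition is sharp at zero noise. As $\delta\uparrow T$, the hidden-history rate is asymptotic to $\Delta/(2T)$ if $h>T$. If $0<h\le T$, the two intervals $[U(0),U(1)]$ meet, so $\mathcal G_0$ contains only constants. Proposition 3 then gives $I_\varnothing\sim\Delta^2/(2h^2)$.

### 3.4 Overlapping states can be removed in part

Proposition 3 sends the relative margin to zero. We now hold it fixed and make the effect small. There is no history, and $U(1)=U(0)+T$ under the alternative. The nulls still permit arbitrary nonnegative effects.

Let $Y=U(0)$ have a positive, continuously differentiable density $p$, with mean $\mu$ and finite variance $v$. Write $\xi=-p'/p$ and assume $\mathcal J=\mathbb E\xi(Y)^2<\infty$. The Stein kernel (Stein, 1986) is

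$$\kappa(z)=\frac{\mathbb E[(Y-\mu)\mathbf 1\{Y>z\}]}{p(z)}.$$

**Proposition 5 (From variance to Fisher information)** *Fix $\rho\in(0,1)$ and let $\delta=\rho T$. As $T\downarrow0$,*

$$\frac{8I_\varnothing}{\Delta^2}\longrightarrow\mathcal E(\rho)=\sup_\phi\frac{\{\mathbb E[\xi(Y)\phi(Y)]-\rho\}_+^2}{(1-\rho)^2\,\mathbb E\phi(Y)^2},\tag{11}$$

*where $\phi$ ranges over nonzero functions in $L^2(p)$ with $y-\phi(y)$ nondecreasing. The function $\mathcal E$ is nonincreasing, satisfies $1/v\le\mathcal E\le\mathcal J$, and tends to $\mathcal J$ as $\rho\downarrow0$. Moreover,*

$$\mathcal E(\rho)>\frac1v\quad\Longleftrightarrow\quad(1-\rho)\sup_z\kappa(z)>v.\tag{12}$$

The value $1/v$ corresponds to the usual variance rate $\Delta^2/(2V_0)$, since $V_0=4v$. Self-adjustment improves this rate exactly when the relative margin exceeds $v/\sup\kappa$. Equality $\mathcal J=1/v$ holds only for Gaussian densities, so every other density in this class gains at some threshold.

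### 3.5 The gain is one-sided

Self-adjustment biases the score downward, so it cannot support a conclusion that the effect is small. No other use of monotonicity improves the information in that direction.

**Proposition 6 (No gain below the threshold)** *Let $P$ be monotone with responses in $[0,1]$ and $T<\delta<1$. The infimum of $D(P\|Q)$ over randomized laws with responses in $[0,1]$ and effect at least $\delta$ is unchanged if $Q$ must be monotone.*

## 4 From response shape to trial counts

**Separated states.** Table 1 evaluates Proposition 4 at $h=0.30$, $\delta=0.05$, and wealth threshold $40$. Wald's identity bounds the oracle's expected crossing time by $\{\log40+\log\max f\}/I_\varnothing$. At zero noise the factor is constant under the alternative, so the crossing time is exact. In the introductory example, every trial multiplies wealth by $12/11$.

Table 1: Oracle trial costs. The two bounded-null columns are Monte Carlo restricted means from Table 3 of Anonymous (2027). The last column is calculated from (10) and requires monotonicity. All three oracles know the alternative.

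| $\sigma$ | $\Delta$ | Bounded null, no history | Bounded null, with history | Monotone null, no history |
|---|---|---|---|---|
| 0 | 0.01 | 6,826 | 498 | 43 |
| 0 | 0.02 | 1,600 | 249 | 24 |
| 0 | 0.04 | 411 | 125 | 15 |
| 0.05 | 0.01 | 6,803 | 549 | $\le192$ |
| 0.05 | 0.02 | 1,697 | 263 | $\le54$ |
| 0.05 | 0.04 | 430 | 128 | $\le25$ |

**Overlapping states.** Let $Y$ be an equal mixture of $N(-3,1)$ and $N(3,1)$, and take $\rho=5/6$. The variance benchmark without history is $1/v=0.1$. Recording the state reduces the problem, by recentering, to standard Gaussian noise, for which $\mathcal E=1$.

Without the recording, use $\phi(y)=y-3\operatorname{sign}(y)$. Then $\mathbb E[\xi\phi]=1-6p(0)>0.9734$. Also $\mathbb E\phi^2\le1$, because the nearest center is at least as close as the true center. Equation (11) gives $\mathcal E(5/6)>0.70$. In the small-effect limit, the response alone supplies over 70% of the recorded-state information and over seven times the variance benchmark.

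## 5 Discussion

A recording of background state has two uses. It distinguishes states whose responses overlap, and it protects the analysis against stimulation that moves a response into a lower state's range. A known effect direction makes the second use unnecessary. For separated states, nothing is then left for the recording to contribute to the information rate.

Monotonicity is a substantive assumption. Excitatory stimulation can recruit inhibition, and observed data cannot exclude sufficiently rare reversals. If responses lie in $[0,1]$ and reversals have probability at most $\epsilon$, factor (2) remains valid with denominator $1+\epsilon+s(\delta+\epsilon)/2$. We do not claim that this modification is optimal.

The procedure in Proposition 1 attains the frontier without knowing the states or response law, but its guarantee is asymptotic in the error level. Table 1 excludes the cost of learning where the response ranges lie. Determining that cost at a finite budget remains open.

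## A Proofs of the information formulas

We use data processing, joint weak lower semicontinuity of $D$, and the entropy inequality $\mathbb E_P\log f\le D(P\|Q)+\log\mathbb E_Qf$. Histories may be relabeled as points of $[0,1]$. Any null mass on unused labels can be sent to one used label without increasing divergence.

### A.1 The frontier and its attainment

**Domination.** Suppose histories are finite and $f$ is valid for nulls with responses in a Borel set $\mathcal Y$. Let $k(x)$ be the supremum of $\mathbb E_Qf$ over monotone laws on $\mathcal Y$ with effect at most $x$. On $[0,\infty)$ this function is nonnegative, nondecreasing, and concave by mixing. Since $k(\delta)\le1$, it is finite and has a supergradient $\lambda\ge0$ at $\delta$. Point masses give

$$\tfrac12\{f(h,1,y_1)+f(h,0,y_0)\}\le1+\lambda(y_1-y_0-\delta)\qquad(y_0\le y_1\text{ in }\mathcal Y).\tag{13}$$

Put $a=1-\lambda\delta$. Taking $y_0=y_1$ shows $0\le f\le2a$. If $a=0$, the constant factor one dominates $f$. Otherwise set $s=2\lambda/a$ and, for all real $y$, define

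$$u(h,y)=\min\left[1,\ \inf_{y_0\in\mathcal Y,\ y_0\le y}\{1-f(h,0,y_0)/a+s(y-y_0)\}\right].$$

This function satisfies (1). For $y\in\mathcal Y$, the choice $y_0=y$ gives $f(h,0,y)\le a\{1-u(h,y)\}$, and (13) gives $f(h,1,y)\le a\{1+u(h,y)\}$. Since $a=(1+s\delta/2)^{-1}$, we have $f\le f_{s,u}$ on $\mathcal Y$.

**Finite grids.** Let $c_n$ clip to $[-n,n]$, and put $\pi_n(y)=2^{-n}\lfloor2^nc_n(y)\rfloor$. Apply $\pi_n$ to history and response to obtain $P_n$. Let $Q_n$ minimize $D(P_n\|Q)$ over nulls on this finite grid. The minimum exists by compactness. It is finite because pooling the two arms gives a no-effect null with divergence at most $\log2$.

Set $f=P_n/Q_n$ on the support of $P_n$, and zero elsewhere. Differentiating along the segment from $Q_n$ to any grid null $Q$ gives $\mathbb E_Qf\le1$. Domination supplies $(s,u)$ with

$$\mathbb E_{P_n}\log f_{s,u}\ge D(P_n\|Q_n)\ge0.$$

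As $f_{s,u}\le2/(1+s\delta/2)$, this forces $s\le2/\delta$.

**Removing the grid.** On the grid, (1) defines a rational polyhedron. Choose a rational feasible point $(s',u')$ within $2^{-n}$ of $(s,u)$ in every coordinate, and define

$$\tilde u(h,y)=u'(\pi_nh,\pi_ny)+s'\{c_n(y)-\pi_n(y)\}.$$

Then $s'y-\tilde u(h,y)$ is nondecreasing in $y$. Also $|\tilde u(h,y)-u(\pi_nh,\pi_ny)|\le\epsilon_n:=(2+2/\delta)2^{-n}$. Thus $(s',\tilde u/(1+\epsilon_n))$ satisfies (1), and its factor has expected log under $P$ at least

$$D(P_n\|Q_n)-\log(1+\epsilon_n)-2^{-n}\delta/2.\tag{14}$$

All factors constructed this way belong to one countable family $(f_j)$ of self-adjusted factors that does not depend on $P$.

Represent $Q_n$ by monotone pairs, and take a weakly convergent subsequence on the compact space $[0,1]\times\{-\infty\le y_0\le y_1\le\infty\}$. The length of $(y_0,y_1)$ is lower semicontinuous, so its mean under the limit is at most $\delta$. Infinite coordinates can therefore occur only in equal pairs. Sending $\pm\infty$ to zero produces $Q^*\in\mathcal Q_\delta$ and leaves $P$ unchanged. Since $P_n\to P$ weakly, along the subsequence

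$$I_H\le D(P\|Q^*)\le\liminf_nD(P_n\|Q_n)\le\sup_j\mathbb E_P\log f_j\le I_H.$$

The last step is the entropy inequality, which bounds every valid factor. This proves duality and attainment. Positivity follows because the observed law determines $T>\delta$. For responses in $[0,1]$, minimize over grid nulls in $[0,1]$; the resulting $Q^*$ has the same bound.

**The floor.** Keep each potential-response pair with probability $\delta/T$. Otherwise replace both coordinates by one of them, chosen by a fair coin. The resulting law is monotone with effect $\delta$, and its observed law satisfies $Q\ge\frac12(1+\delta/T)P$. This proves the upper bound in (4).

**Stopping.** If $\mathbb E_PN<\infty$, sequential change of measure (Kaufmann et al., 2016) gives $\mathbb E_PN\,D(P\|Q^*)\ge-\log Q^*(N<\infty)\ge\ell$.

For attainment, use a mixture (Robbins, 1970). Fix positive weights $w_j$ summing to one, and stop when $\sum_jw_j\prod_{i\le n}f_j(H_i,A_i,U_i)$ reaches $e^\ell$. Ville's inequality gives the error guarantee. Each component has log increments at most $\log2$. Whenever $J_j=\mathbb E_P\log f_j>0$, Wald's identity at its truncated crossing time yields

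$$\mathbb E_P\tau_\ell\le\frac{\ell+\log(2/w_j)}{J_j}.$$

Divide by $\ell$, let $\ell\to\infty$, and use $\sup_jJ_j=I_H$. This proves Proposition 1. ∎

### A.2 Joining the adjustments of separated states

A factor may ignore $S$, so $I_{(H,S)}\ge I_H$. Conversely, take a self-adjusted factor that uses $(H,S)$. If $s=0$, its expected log is nonpositive by Jensen's inequality. Otherwise write $u=s(y-g)$.

Fix a history $h$ and state $k$. The set $\{y:r(h,y)=k\}$ is an interval, with possibly infinite endpoints $\alpha\le\beta$. On this interval, replace $g$ by $\min(g,\beta)$ and call the resulting rule $\tilde u$. Wherever the rule changes, $u\le\tilde u\le0$, so $|\tilde u|\le1$.

Consider $y_0\le y_1$ in the interval, and use subscripts for evaluation at these points. The changes $e_a=\tilde u_a-u_a=s(g_a-\beta)_+$ satisfy $e_1\ge e_0\ge0$. Therefore

$$\begin{aligned}(1+u_1)(1-u_0)&\le(1+\tilde u_1-e_0)(1-\tilde u_0+e_0)\\&=(1+\tilde u_1)(1-\tilde u_0)+e_0(\tilde u_1+\tilde u_0-e_0).\end{aligned}$$

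The last term is nonpositive, because $e_0>0$ implies $\tilde u_0,\tilde u_1\le0$. Reflecting responses and exchanging arms proves the same inequality for clipping $g$ below at $\alpha$.

Under $P$, both potential responses lie in their state's interval, and

$$\mathbb E_P\log(1+Wu)=\tfrac12\mathbb E_P\log\{(1+u_1)(1-u_0)\}.$$

Clipping $g$ to $[\alpha,\beta]$ thus cannot reduce expected log growth.

Now evaluate the clipped adjustment at state $r(h,y)$. The result is measurable, since the endpoints are determined by comparisons with $r(h,q)$ for rational $q$. It is nondecreasing within each interval and takes values in that interval's closure. The intervals are ordered, so it is nondecreasing on the whole line. It therefore defines a self-adjusted factor that does not use $S$ and has at least the original growth. Proposition 1 gives Proposition 2. ∎

### A.3 The near-threshold variance

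The set $\mathcal G$ is a closed convex cone in $L^2$: take the pointwise limit superior of an almost surely convergent subsequence. The functional

$$b(g)=2\mathbb E[Wg]=\mathbb E[g(H,U(1))-g(H,U(0))]$$

is continuous and linear. It is nonnegative on $\mathcal G$ and vanishes there exactly on $\mathcal G_0$. We have $\mathbb E\Gamma^g=T-b(g)$. On $\mathcal G_0$, the variance is $4\|U-g\|_2^2-T^2$, so projection gives a minimizer $g_*$ in (6). Put $\phi(h,y)=y-g_*(h,y)$. Clipping $\phi$ to an interval preserves its upward slope bound of one.

If $V_*=0$, take $s=2/T$ and let $u$ be $s\phi$ clipped to $[-1,1]$. Then $Wu=1$ almost surely, and the factor attains the upper bound in (4). Assume from now on that $V_*>0$.

**Lower bound.** Fix $k>0$, put $\lambda=k\Delta$, and let $\phi_\Delta$ be $\phi$ clipped at $\pm1/(4k\Delta)$. For small $\Delta$, $1+X$ is a self-adjusted factor, where $X=\lambda(2W\phi_\Delta-\delta)$ and $|X|\le3/4$. Square integrability gives

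$$\mathbb E|\phi-\phi_\Delta|\le4k\Delta\,\mathbb E\bigl[\phi^2\mathbf 1\{|\phi|>1/(4k\Delta)\}\bigr]=o(\Delta).$$

Hence $\mathbb EX/\Delta^2\to k$. Dominated convergence gives $\mathbb E[X-\log(1+X)]/\Delta^2\to k^2V_*/2$. Choosing $k=1/V_*$ proves $\liminf I_H/\Delta^2\ge1/(2V_*)$.

**Upper bound.** Take $\Delta_n\downarrow0$ realizing the limit superior, and factors with growth $J_n=I_H-o(\Delta_n^2)$. By the lower bound, we may assume $J_n\ge c\Delta_n^2$ for some $c>0$. Using (3), write these factors as $1+X_n$, with

$$X_n=k_n\Delta_nZ_n,\qquad Z_n=\Gamma^{g_n}-\delta_n,\qquad g_n\in\mathcal G.$$

Since $|X_n|\le1$ and $\log(1+x)\le x-x^2/4$ on $[-1,1]$,

$$c\le k_n\{1-b(g_n)/\Delta_n\}-k_n^2\|Z_n\|_2^2/4.$$

Thus $b(g_n)\le\Delta_n$, $k_n\ge c$, and $k_n\|Z_n\|_2^2\le4$. Along a subsequence, $Z_n$ converges weakly to $Z=\Gamma^g-T$. Here $g\in\mathcal G_0$, because $\mathcal G$ is weakly closed and $b(g)=0$. Consequently $\liminf\|Z_n\|_2^2\ge\|Z\|_2^2\ge V_*$. The $k_n$ are therefore bounded, and we may assume $k_n\to k$.

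Write $\log(1+x)=x-x^2w(x)^2/2$, with $w$ positive and continuous and $w(0)=1$. Since $X_n\to0$ in probability, $\min\{1,w(X_n)\}Z_n$ also converges weakly to $Z$. Weak lower semicontinuity of the norm gives

$$\limsup_nJ_n/\Delta_n^2\le k-k^2V_*/2\le1/(2V_*).$$

This proves Proposition 3. ∎

### A.4 Solving the binary family

Since $h>T+\sigma$, we have $H=\operatorname{sign}(U-1/2)$ in both arms. Proposition 2 gives $I_\varnothing=I_H$.

With history recorded, center the response as $y=U-(1+hH)/2$. Then $Wy$ takes the nonnegative values $(T\pm\sigma)/2$ with equal probability. Average any rule over the two histories and over the reflection $u(y)\mapsto-u(-y)$. This preserves (1) and, by concavity, cannot reduce growth. For an odd rule, (1) implies $u(y)\le\min(1,sy)$ for $y\ge0$. Clipping $sy$ attains this bound, which proves (9) with $t=s/2$.

In the variable $\lambda=t/(1+t\delta)$, the two factor values are

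$$\min\{2(1-\lambda\delta),\ 1+\lambda(\Delta\pm\sigma)\},$$

so the objective is concave. For $t\le1/(T+\sigma)$ it equals $\frac12\log\{(1+\lambda\Delta)^2-\lambda^2\sigma^2\}$. Its derivative has the sign of $\Delta-\lambda(\sigma^2-\Delta^2)$. This vanishes in the stated range exactly when $\sigma^2\ge\Delta(2T+\sigma)$, giving the first case of (10).

Otherwise the objective increases up to $t=1/(T+\sigma)$. Between that point and $1/(T-\sigma)$, its derivative has the sign of $1/\delta-2/(T-\sigma)-t$. If $\delta\ge T/3$, this is nonpositive, because

$$\frac1\delta\le\frac3T\le\frac2{T-\sigma}+\frac1{T+\sigma}.$$

The maximum is then at $t=1/(T+\sigma)$, giving the second case. This proves Proposition 4. ∎

### A.5 The small-effect limit

Expectations without a subscript are under $p$, and $\mathcal G$ now denotes the nondecreasing functions in $L^2(p)$. By truncation and rounding, this is the closed convex cone generated by $\pm1$ and the indicators $\mathbf 1\{y>z\}$. Integration gives

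$$\mathbb E\xi=0,\qquad\mathbb E[\xi Y]=1,\qquad\mathbb E[\xi\mathbf 1\{Y>z\}]=p(z).\tag{15}$$

In particular, $\mathbb E[\xi m]\ge0$ for $m\in\mathcal G$. Call $(k,\psi)$ *admissible* if $k\ge0$ and $ky-\psi\in\mathcal G$, and define

$$\Phi(k,\psi)=2\mathbb E[\xi\psi]-\mathbb E\psi^2-2\rho k.$$

Pairs with $k=0$ have $\Phi\le0$. Writing $\psi=k\phi$ and optimizing over $k>0$ shows that $\sup\Phi=(1-\rho)^2\mathcal E(\rho)$. We prove $8I_\varnothing/T^2\to\sup\Phi$.

Put $p_T(y)=p(y-T)$, $q=(p_T+p)/2$, and $\eta=(p_T-p)/(p_T+p)$. Thus $q$ is the response density and $\eta(U)=\mathbb E_P[W\mid U]$. A positive, continuously differentiable location density with finite Fisher information satisfies $(\sqrt{p_T}-\sqrt p)/T\to\xi\sqrt p/2$ in $L^2(dy)$ (van der Vaart, 1998, Example 7.8). The ratio $(\sqrt{p_T}+\sqrt p)/(2\sqrt q)$ is bounded by one and tends to one. Hence

$$2\eta\sqrt q/T\to\xi\sqrt p\quad\text{in }L^2(dy).\tag{16}$$

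Since $|\eta|\le1$ and $\eta\to0$ pointwise, it follows also that $\int\eta^4q=o(T^2)$.

**Lower bound.** For a bounded admissible $\psi$ and small $T$, use $u=T\psi/2$ and $s=Tk/2$. Taylor expansion and (16) give

$$\mathbb E_P\log f_{s,u}=\int(\eta u-u^2/2)q-\rho kT^2/4+O(T^3)=T^2\Phi(k,\psi)/8+o(T^2).$$

Clipping preserves admissibility and converges in $L^2(p)$. Therefore $\liminf8I_\varnothing/T^2\ge\sup\Phi$.

**Upper bound.** With $\mathrm{kl}$ the Bernoulli divergence,

$$\mathbb E_P[\log(1+Wu)\mid U]=\mathrm{kl}\!\left(\tfrac{1+\eta}2,\tfrac12\right)-\mathrm{kl}\!\left(\tfrac{1+\eta}2,\tfrac{1+u}2\right)\le\frac{\eta^2}2+\eta^4-\frac{(\eta-u)^2}2.$$

The inequality uses the power series of the first term and Pinsker's inequality for the second.

Along a sequence realizing the limit superior, take factors with nonnegative growth within $o(T^2)$ of $I_\varnothing$. Write $u=T\psi_T/2$ and $s=Tk_T/2$. The last display gives $\log(1+\rho k_TT^2/4)=O(T^2)$, so $k_T$ is bounded. Consequently

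$$0\le8I_\varnothing/T^2\le\mathcal J-\int(2\eta/T-\psi_T)^2q-2\rho k_T+o(1).\tag{17}$$

Thus $\psi_T\sqrt q$ is bounded in $L^2(dy)$. Since $q\ge p/2$, $\psi_T$ is bounded in $L^2(p)$. Pass to a subsequence with $k_T\to k$ and $\psi_T\to\psi$ weakly. The limit is admissible because $\mathcal G$ is weakly closed.

As $q/p\to1$ uniformly on compact sets, $\psi_T\sqrt q\to\psi\sqrt p$ weakly in $L^2(dy)$. Equations (16) and (17) now yield

$$\limsup8I_\varnothing/T^2\le\mathcal J-\mathbb E(\xi-\psi)^2-2\rho k=\Phi(k,\psi).$$

This proves (11).

**Properties of the limit.** The choice $\phi=y-\mu$ gives $\mathcal E\ge1/v$. Every permitted $\phi$ has $x=\mathbb E[\xi\phi]\le1$ by (15). Hence $(x-\rho)_+/(1-\rho)$ is nonincreasing in $\rho$ and at most $x_+$. Monotonicity of $\mathcal E$ follows, and Cauchy–Schwarz gives $\mathcal E\le\mathcal J$. Every nonzero bounded Lipschitz function has a positive multiple that is permitted. Approximating $\xi$ by such functions shows $\mathcal E(0+)=\mathcal J$.

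Finally, write $\psi=k(y-\mu)-m$ with $m\in\mathcal G$. Then $\Phi$ is concave in $(k,m)$. At $m=0$, its maximum is $(1-\rho)^2/v$, attained at $k_0=(1-\rho)/v$. This point is a global maximum exactly when its directional derivatives satisfy

$$\mathbb E\bigl[\{k_0(Y-\mu)-\xi\}m\bigr]\le0\qquad\text{for all }m\in\mathcal G.$$

It suffices to check the generators of $\mathcal G$. By (15), the condition is $k_0\kappa(z)\le1$ for every $z$. This proves (12) and Proposition 5. ∎

### A.6 The opposite direction

Take any bounded randomized null $Q$ with effect at least $\delta$ and $D(P\|Q)<\infty$. Round as in Appendix A.1. Let $Q_n$ minimize $D(P_n\|\cdot)$ over randomized laws on the grid in $[0,1]$ with effect at least $\delta-2^{-n}$. The rounded version of $Q$ is feasible, so $D(P_n\|Q_n)\le D(P\|Q)$.

Fix a history of positive $P_n$ mass. Write $p_y,q_y$ for the masses of $P_n,Q_n$ in its treated branch. If $y<y'$ and $q_yp_{y'}>q_{y'}p_y$, moving a little null mass from $y$ to $y'$ would raise the effect and strictly lower the divergence. Hence $q_yp_{y'}\le q_{y'}p_y$ whenever $y<y'$.

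Summing over $y\le z<y'$ shows that the treated law of $Q_n$ stochastically dominates that of $P_n$. The same argument gives the reverse ordering for controls. At this history, therefore,

$$Q_{n,0}\le_{\rm st}P_{n,0}\le_{\rm st}P_{n,1}\le_{\rm st}Q_{n,1}.$$

At histories of zero $P_n$ mass, set the null potential responses to $(0,1)$. This preserves divergence and feasibility. Quantile coupling now makes $Q_n$ monotone.

A weak subsequential limit of these couplings is monotone and has effect at least $\delta$. By lower semicontinuity, its divergence from $P$ is at most $D(P\|Q)$. This proves Proposition 6. ∎
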